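# The Memory Cost of Recovering from Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a stream learner needs $n$ examples to reach some error on stationary data. How much more memory does it take to reach that error $\varphi(n)$ examples after a change, knowing neither $n$ nor the time of the change? We answer this up to absolute constant factors, in the worst case over learners. The answer covers every stream length $T$, every failure probability $\delta\le 1/36$, and every recovery time $\varphi$ that grows regularly between $16n$ and a quadratic. Examples are independent, and an additive error $O(\sqrt{\log(T/\delta)/n})$ is allowed.

For fixed $\delta$, memory is multiplied by $\Theta(1+\sum_n 1/\varphi(n))$, summing over $n\ge\log T$ with $\varphi(n)\le T$. So recovering within a constant factor of a fresh start costs a factor $\log T$. Recovering in $O(n\log n(\log\log n)^2)$ examples takes only the current model and one alternate, restarted at random times. The lower bounds hold against all algorithms, not only those that restart copies of the learner. The general one uses an artificial problem, but for fixed $\delta$ it already holds for choosing the root attribute of a decision tree.

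## 1 Introduction

A learner that faces drift must keep predicting with one model while it prepares another. CVFDT [3] and the Hoeffding Adaptive Tree of Bifet and Gavaldà [1] do this with *alternate* subtrees, which replace the current ones when they prove more accurate.

Bifet and Gavaldà pursue three goals. Adaptation should be a module that can be added to any learner. It should recover from a change about as fast as a learner started afresh; a footnote to their Theorem 5.1 hopes for a constant factor. And it should cost little memory, a concern that remains current [21].

Whether the three goals are compatible has been unclear. The standard general method keeps $\Theta(\log T)$ copies of the learner, with geometrically spaced ages [4, 6, 8]. Lu and Hazan [7] reduce this to $O(\log\log T)$ copies at a polynomial loss. We know of no published proof that an arbitrary algorithm must pay any such factor.

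In this paper we determine the whole tradeoff among memory, recovery time and confidence (Theorem 2.1). The table shows the optimal memory factor in some cases, with constants omitted and $0<a\le1$ fixed.

| Recovery time $\varphi(n)$ | fixed $\delta$ | $\delta=1/T$ |
|---|---|---|
| $n$ | $\log T$ | $\log T$ |
| $n\log n$ | $\log\log T$ | $\log T/\log\log T$ |
| $n\log n\,(\log\log n)^2$ | $1$ | $\log T/\log\log T$ |
| $n^{1+a}$ | $1$ | $\log\log T$ |

The first row says that no general method can meet all three goals, whatever change detectors it uses. The third says that a nearly logarithmic delay removes the overhead. One alternate then suffices for every learner, on an infinite stream, if the guarantee is asked at each given time with constant confidence. The last column gives the cost of a confidence high enough for a union bound over time.

Section 2 states the problem and the answer. Section 3 gives the algorithm. Section 4 proves a lower bound for decision stumps, and Section 5 proves the general one by extracting a schedule of alternates from an arbitrary algorithm. Section 6 evaluates the answer in particular cases.

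## 2 A Methodology for Measuring Adaptivity

### 2.1 Learners and recovery

The labelled examples $z_1,z_2,\dots$ are independent, with distributions $D_1,D_2,\dots$ fixed in advance. A *learner with $S$ bits* keeps a state $\sigma_t\in\{0,1\}^S$, a randomized function of $t$, $\sigma_{t-1}$ and $z_t$. The pair $(t,\sigma_t)$ determines a classifier $h_t$. We count only the memory kept between examples and put no limit on computation. We write $\mathrm{err}_D$ for classification error on $D$, and $\log$ for $\log_2$.

A learner $A$ *learns $D$ to $(e,\beta)$ in $n$ examples* if, on examples from $D$, we have $\Pr[\mathrm{err}_D(h_{n'})>e]\le\beta$ for each $n'\in[n,2n]$. Put
$$\Lambda=\ln(1/\delta),\qquad L_t=\ln(8t^4/\delta),\qquad L=L_T .$$

**DEFINITION 2.1.** A learner $B$ is a *$(\varphi,\delta)$-adaptive version of $A$ up to time $T$* if the following holds for every stream. Whenever $D_{t_0+1}=\dots=D_t=D$ with $t\le T$ and $t-t_0\ge\varphi(n)$, and $A$ learns $D$ to $(e,\beta)$ in $n$ examples, the classifier $h_t$ of $B$ satisfies
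$$\Pr\big[\mathrm{err}_D(h_t)>e+10\sqrt{L/n}\,\big]\le\beta+\delta. \tag{1}$$

The distributions up to time $t_0$ are arbitrary, and $B$ is not told $t_0$, $n$, $e$ or $D$. The square-root term is the precision with which $n$ examples compare two classifiers.

The *overhead* $\mathrm{Ov}(\varphi,\delta,T)$ is the supremum of $\max\{1,M/S\}$ over all classification problems and all learners $A$ with $S\ge\log^2T$ bits. Here $M$ is the least memory of a $(\varphi,\delta)$-adaptive version of $A$ up to time $T$.

We call $\varphi$ *regular* if $\varphi(n)/n$ is nondecreasing and at least 16, and $\varphi(2n)\le4\varphi(n)$. All recovery times below are regular.

### 2.2 The tradeoff

A *level* is an integer $k$ with $2^k\ge L$ and $\varphi(2^k)\le T$. Let $\rho_k=2^k/\varphi(2^k)$. This is roughly the fraction of time that must be spent on runs of length $2^k$.

Divide the levels into consecutive *blocks* $1,\dots,J$. Block $j$ starts at the least unassigned level $k_j$ and contains the levels $k\ge k_j$ with $16\cdot2^k\le\varphi(2^{k_j})$. Put
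$$p_j=\sum_{k\text{ in block }j}\rho_k,\qquad \lambda=\sum_jp_j .$$
A block with $r$ levels has $r\le2^{r-1}\le1/(16\rho_{k_j})$, so $p_j\le1/16$. Also $J\le\log T$.

Define $\theta>0$ and $F$ by
$$\prod_{j=1}^J(1+\theta p_j)=\frac1\delta=(1+\theta)^F, \tag{2}$$
with $F=0$ if there are no levels. Note that $F\le J$.

**THEOREM 2.1.** *For every regular $\varphi$, every $T\ge2$ and every $0<\delta\le1/36$,*
$$\mathrm{Ov}(\varphi,\delta,T)=\Theta(1+F),$$
*with absolute constants.*

The two directions are Theorems 3.1 and 5.1.

## 3 Learning with Random Alternates

To specify the algorithm we say when alternates are started and when they are promoted. The first decision never looks at the data.

### 3.1 The schedule

Let $P_k$ be the largest power of two that is at most $\varphi(2^k)/2$. Each block $j$ draws an independent shift $\omega_j$, uniform modulo its largest period. Level $k$ of block $j$ is *scheduled* at time $t$ if
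$$(t-\omega_j)\bmod P_k\in[2^{k+2},2^{k+3}).$$
Each such run of $2^{k+2}$ steps is a *job*.

By the definition of blocks, $2^{k+3}\le P_{k_j}$, and $P_{k_j}$ divides $P_k$. The levels of a block therefore occupy disjoint residues modulo $P_{k_j}$, so a block has at most one job at a time. At any given time it has one with probability $\sum_k2^{k+2}/P_k\le16p_j$.

The algorithm has $m$ slots. A job that obtains a slot trains a fresh copy of $A$ during its first half. The resulting classifier is frozen and is *on trial* during the second half. Put $r_t(\ell)=\sqrt{2\ell L_t}$.

```
RANDOM ALTERNATES(A, m, φ, δ)
1  h ← initial classifier of A
2  for each example z_t
3     for each job starting at t whose level k has 2^k < t
4        if a slot is free, start a copy of A in it
5     feed z_t to the copies in training
6     for each classifier g on trial       (initially ℓ_g = Δ_g = 0)
7        ℓ_g ← ℓ_g + 1
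8        Δ_g ← Δ_g + [h errs on z_t] − [g errs on z_t]
9     if some g has ℓ_g ≥ 1 and Δ_g ≥ 2 r_t(ℓ_g)
10       copy one such g to h, and reset every ℓ and Δ to 0
11    free the slots of the jobs ending at t
```
*Figure 1: The Random Alternates algorithm.*

A job keeps its slot until its scheduled end, even if it is promoted. Which jobs obtain slots thus depends only on the shifts.

### 3.2 Performance guarantees

Promotions erase the evidence gathered by the other alternates. The next lemma shows that this cannot hold back a good one for long.

**LEMMA 3.1.** *Fix the shifts. Suppose the examples in $(t_0,t]$ have distribution $D$, and some job that obtains a slot lies in $(t_0,t]$ and has halves of length at least $n$. Let $g$ be its classifier. With probability at least $1-\delta/2$,*
$$\mathrm{err}_D(h_t)\le\mathrm{err}_D(g)+10\sqrt{L_t/n}.$$

*Proof.* Consider $t_0<s'\le s\le t$, the current classifier before step $s'$, and one of the at most $s$ classifiers on trial at step $s'$. Both are independent of $z_{s'},\dots,z_s$. By Hoeffding's inequality, the difference of their mistake counts on these examples is within $r_s(s-s'+1)$ of its mean, except with probability $2e^{-L_s}$. Since $\sum_s2s^2e^{-L_s}<\delta/2$, we may assume that all these estimates hold. Put $\gamma=\sqrt{2L_t/n}$.

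Call a promotion *clean* if the winner's counters use only examples after $t_0$. A clean promotion at time $s$ with counter $\ell$ lowers the error by at least $r_s(\ell)/\ell=\sqrt{2L_s/\ell}$.

Only the first promotion after $t_0$ can be unclean. If it is, and it occurs at time $s$, the winner's $\Delta$ was below the threshold at $t_0$. Thresholds increase, so $\Delta$ increased over $(t_0,s]$. The promotion therefore raises the error by less than $\sqrt{2L_s/(s-t_0)}$. This is at most $\gamma$ if it occurs during or after the trial of $g$.

It remains to show that the gap $G=\mathrm{err}_D(h)-\mathrm{err}_D(g)$ is at most $6\gamma$ at some step of that trial, since $7\gamma\le10\sqrt{L_t/n}$. Suppose not, and cut the trial into epochs after each promotion.

Take an epoch with gap $G$, length $\ell$ and last step $s$. If $\ell>1$, then $g$ had not reached the threshold after $\ell-1$ steps, so $(\ell-1)G<3r_s(\ell-1)$. In every case $\ell\le19L_s/G^2$.

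If the epoch is not the first and ends in a promotion, that promotion is clean and the winner's counter is at most $\ell$. It lowers the gap by at least $\sqrt{2L_s/\ell}\ge0.3\,G$. So from the second epoch on the gaps shrink by a factor $0.7$ or less, while staying above $6\gamma$. The trial then has length at most
$$\frac{19L_t}{36\gamma^2}\Big(1+\frac1{1-0.49}\Big)<n,$$
a contradiction. ∎

**THEOREM 3.1.** *Let $A$ use $S$ bits and let $\delta\le1/2$. With $m=\lceil18F\rceil$ slots, Random Alternates is a $(\varphi,\delta)$-adaptive version of $A$ up to time $T$. It uses $(m+1)S+O(\log^2T)$ bits.*

*Proof.* We may assume $n>100L$, as (1) is trivial otherwise. Then $k=\lfloor\log n\rfloor$ is a level. Take the first job of level $k$ that starts after $t_0+2^k$. It ends by time $t$, because $2^k+P_k+2^{k+2}\le\varphi(2^k)$. Its halves have length $2^{k+1}\in[n,2n]$.

This job is refused a slot only if at least $m$ other blocks are scheduled when it starts. Its starting time is independent of their shifts. By Markov's inequality applied to $(1+\theta)^N$, where $N$ is the number of those blocks, refusal has probability at most
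$$\frac{\prod_j(1+16\theta p_j)}{(1+\theta)^m}\le\delta^{-16}\delta^{18}\le\delta/2 .$$
Given shifts for which the job runs, its classifier has error at most $e$ except with probability $\beta$. Lemma 3.1 now gives (1).

Besides $m+1$ states of $A$, we store $J$ shifts and counters for at most $J$ occupied slots and for $h$. Each takes $O(\log T)$ bits. ∎

**THEOREM 3.2 (One alternate).** *Let $\varphi$ be regular with $\sum_{n\ge1}1/\varphi(n)\le\delta/64$. Run Random Alternates with one slot and with every $k\ge0$ as a level. Then (1) holds at every time $t$, with $L_t$ in place of $L$. At time $t$ the algorithm stores two states of $A$, each trained on at most $t$ examples, and $O(\log^2(t\varphi(1)))$ further bits.*

*Proof.* We have $\rho_k\le2\sum_{2^{k-1}<n\le2^k}1/\varphi(n)$, so $\sum_jp_j\le\delta/32$. The job chosen in the previous proof is refused with probability at most $16\sum_jp_j\le\delta/2$. The rest of that proof is unchanged.

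By line 3, the shift of block $j$ need not be drawn before time $2^{k_j}$. So $O(\log t)$ shifts exist at time $t$. Each is at most $\varphi(\varphi(t))$ and takes $O(\log(t\varphi(1)))$ bits. ∎

For instance, $\varphi(n)=(C/\delta)\,n\ln(n+16)(\ln\ln(n+16))^2$ qualifies for a suitable absolute constant $C$.

## 4 A Lower Bound for Decision Stumps

We begin with the first decision of any tree learner: which attribute to test at the root. We need two tools, both used again in Section 5.

Say that a classifier $h$ on $\{0,1\}^q$ *favours* $i$ if $h(x)\ne x_i$ for at most a quarter of all $x$. By Parseval's identity, a classifier favours at most four indices.

The second tool is a form of the Hellinger direct-sum argument [15, 16]. We write $\mathrm{MI}$ for mutual information in bits.

**LEMMA 4.1.** *Let the $M$-bit state $\sigma_t$ be a randomized function of $t$, $\sigma_{t-1}$ and $v_t\in\{0,1\}^q$. In experiment $\mathbf N$ the $v_t$ are independent and uniform. Experiment $\mathbf N_i$ is the same except that $v_{t,i}=0$ throughout an interval $W$. Let $\iota_{t,i}=\mathrm{MI}(v_{t,i};\sigma_t\mid\sigma_{t-1})$ under $\mathbf N$. Then $\sum_i\iota_{t,i}\le M$, and the laws of the state sequence under $\mathbf N$ and $\mathbf N_i$ are at total variation distance at most*
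$$4\Big(\sum_{t\in W}\iota_{t,i}\Big)^{1/3}.$$

*Proof.* The bits of $v_t$ are independent of each other and of $\sigma_{t-1}$. Hence $\sum_i\iota_{t,i}\le\mathrm{MI}(v_t;\sigma_t\mid\sigma_{t-1})\le M$.

Fix $i$. Let $\kappa$ and $\kappa^0$ be the laws of the next state from $\sigma$ at time $t$, for uniform $v_t$ and for $v_{t,i}=0$ respectively. Put $d_t(\sigma)=1-\sum_{\sigma'}\sqrt{\kappa(\sigma')\kappa^0(\sigma')}$. The divergence $\mathrm{KL}(\kappa^0\|\kappa)$ is at least $2d_t(\sigma)$ and has weight $1/2$ in the mutual information. So $Z=\sum_{t\in W}d_t(\sigma_{t-1})$ has mean at most $\iota:=\sum_{t\in W}\iota_{t,i}$ under $\mathbf N$.

Let $\mathbf N'$ use $\kappa^0$ in $W$ as long as the partial sum of $Z$, including the current term, is at most $\varepsilon$. Otherwise it uses $\kappa$. We have $(1-d)(1-(r-d))\ge1-r$ for $0\le d\le r$. Backward induction, with $r$ the unspent part of $\varepsilon$, shows that the Hellinger affinity of $\mathbf N$ and $\mathbf N'$ is at least $1-\varepsilon$. Their distance is therefore at most $\sqrt{2\varepsilon}$.

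Next, $\mathbf N'$ and $\mathbf N_i$ can be coupled to agree unless $Z>\varepsilon$. Under $\mathbf N'$ this event has probability at most $\iota/\varepsilon+\sqrt{2\varepsilon}$. Add the two bounds and take $\varepsilon=\iota^{2/3}/2$, or let $\varepsilon\to0$ if $\iota=0$. ∎

**THEOREM 4.1.** *Let $s$ be an integer with $\log^2T\le s\le T$. There is a learner of decision stumps on $sT$ binary attributes, using $O(s)$ bits, with the following property. For every regular $\varphi$ and $\delta\le1/36$, each of its $(\varphi,\delta)$-adaptive versions up to time $T$ uses $\Omega(s\lambda)-O(s)$ bits.*

*Proof.* Let the attributes $x$ be uniform. In *noise*, the label $y$ is an independent fair bit. In *concept $i$*, $y=x_i$.

*The learner.* Divide the attributes into $T$ batches of size $s$, and let $a_0=\lceil\log(20sT)\rceil$. Batch $t$ is tested on examples $t,\dots,t+a_0-1$. The learner stores the attributes of the batch that have agreed with every label so far. If more than $1+40s(3/4)^a$ remain after $a$ tests, it abandons the batch. An attribute that passes all $a_0$ tests becomes the output.

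A set of at most $u\le s$ attributes from a batch takes $O(u\log(es/u))$ bits. The memory is thus $\sum_{a\le a_0}O(\log s+as(3/4)^a)=O(s)$.

Under concept $i$, Markov's inequality shows that the batch of $i$ is abandoned with probability at most $\sum_{a\ge1}(2/3)^a/40=1/20$. Some wrong attribute passes all its tests with probability at most $1/20$. So every concept in batch $n-a_0$ is learned to $(0,1/10)$ in $n$ examples.

*The bound.* Let $B$ be an adaptive version with $M$ bits. Apply Lemma 4.1 with $v_{t,i}=x_{t,i}\oplus y_t$, treating $y_t$ as one of the coins of $B$. Then $\mathbf N$ is noise, and $\mathbf N_i$ changes to concept $i$ during $W$. Let $\pi_{t,i}$ be the probability under noise that $h_t$ favours $i$, so that $\sum_i\pi_{t,i}\le4$.

Take $n\ge1600L$ with $\varphi(n)\le T$, an attribute $i$ in batch $n-a_0$, and an interval $W$ of length $\lceil\varphi(n)\rceil$ ending at $t$. By (1), $h_t$ favours $i$ with probability at least $0.8$ under $\mathbf N_i$. So either $\pi_{t,i}\ge0.4$ or the distance in Lemma 4.1 is at least $0.4$. In both cases
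$$\pi_{t,i}+\sum_{t'\in W}\iota_{t',i}\ge10^{-3}.$$
There are at least $T/(3\varphi(n))$ disjoint such intervals. Summing over them, over $i$ and over $n$ gives
$$T(M+4)\ge10^{-3}s\sum_{n\ge1600L,\ \varphi(n)\le T}\frac T{3\varphi(n)} .$$
Finally, $\sum 1/\varphi(n)$ over this range is at least $\lambda/2-O(1)$. ∎

For fixed $\delta$ this matches Theorem 3.1, since then $F\le\lambda+O(1)$ (Section 6).

## 5 A Lower Bound for Every Confidence

Theorem 4.1 bounds the average load on memory. To obtain $F$ we must bound the peak load. We build a problem in which every algorithm has to hold incompressible keys for long, uninterrupted periods.

**THEOREM 5.1.** *For every regular $\varphi$, every $T$ and every $\delta\le1/36$, there are learners with arbitrarily large memory $S$ all of whose $(\varphi,\delta)$-adaptive versions up to time $T$ use $M$ bits with $F=O(1+M/S)$.*

### 5.1 The problem

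Fix $\varphi,\delta,T$ and let an integer $b$ tend to infinity; all asymptotic notation in Sections 5.1–5.3 refers to this limit. Let $Q=\lfloor\sqrt b\rfloor$, and let $q\in[b^2,2b^2)$ be a power of two.

An example has attributes $x\in\{0,1\}^{\mathbb F_q}$, a label $y$, and three further attributes:

- a *key* $u\in\{0,1\}^b$;
- a *point* $\alpha\in\mathbb F_q\setminus\{0\}$;
- a *table* $R:\{0,1\}^b\to\mathbb F_q$.

An independent fair coin decides whether these three are shown or blank. In *noise*, everything is independent and uniform.

A *concept of level $k$* is given by an index $i\in\mathbb F_q$, a set $U$ of $Q$ keys, and polynomials $(f_{u'})_{u'\in U}$ of degree at most $2^k$ with constant term $i$. Under it, $y=x_i$, the key is uniform in $U$, and $R(u')=f_{u'}(\alpha)$ for all $u'\in U$. Everything else is as in noise. Each key in $U$ thus unlocks its own secret sharing [20] of $i$, one share per example.

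The learner $A$ ignores blank examples and works in phases $r=0,1,\dots$. In phase $r$ it stores the key $u$ of the first example and records $(\alpha,R(u))$ from that example and the next $2^r$. If the points are distinct, it interpolates a polynomial of degree at most $2^r$, finds its constant term $i'$, and predicts $x_{i'}$ from then on. It uses $S=b+O(T\log q)=(1+o(1))b$ bits.

Call level $k$ *usable* if $2^k\ge400L$ and $512\varphi(2^k)\le T$, and put $n=2^{k+4}$. Under a concept of level $k$, every phase $r\ge k$ with distinct points finds $i$. Phase $k$ ends within $n/4$ nonblank examples. These arrive within $n$ steps except with probability $e^{-n/8}\le\delta$, and all points are distinct with probability $1-o(1)$. So for usable $k$, $A$ learns each concept of level $k$ to $(0,\delta+o(1))$ in $n$ examples.

Let $B$ be an adaptive version of $A$ with $M$ bits. We may assume $M\le S\log T$, since $F\le\log T$. We regard $B$ as a function of the unblanked example and the coin, so that $u_t,\alpha_t,R_t$ are defined at every step.

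### 5.2 From arbitrary algorithms to table lookups

Let $\xi_t$ be the example without its table.

**LEMMA 5.1.** *There are lists of keys $I_t=I_t(\sigma_{t-1},\xi_t)$, of size $2^{o(b)}$, with the following property. Let $\tilde B$ replace the entries of $R_t$ outside $I_t$ by fresh uniform values and then apply the transition of $B$. On every stream of noise and concepts, the state sequences of $B$ and $\tilde B$ are at distance $o(1)$, uniformly.*

*Proof.* Fix $t,\sigma,\xi$. Let $R$ be uniform and let $\sigma'$ be the next state of $B$. Put $\eta=q^{-3Q}$ and choose $I$ to maximize $\mathrm{MI}(R_I;\sigma')-\eta|I|$. Comparison with the empty set gives $|I|\le M/\eta=2^{o(b)}$. Comparison with $I\cup U$ gives, for every set $U$ of $Q$ keys,
$$\mathrm{MI}(R_{U\setminus I};\sigma'\mid R_I)\le\eta Q .$$

By Pinsker's and Jensen's inequalities, the law of $\sigma'$ given $R_{I\cup U}$ and its law given $R_I$ are at average distance at most $\sqrt{\eta Q}$, for uniform $R_{I\cup U}$. Under a concept, $R_{I\cup U}$ has density at most $q^Q$ with respect to the uniform law, and the other entries remain uniform. So the transitions of $B$ and $\tilde B$ differ by at most $q^Q\sqrt{\eta Q}=o(1)$. Under noise they are equal. Sum over the $T$ steps. ∎

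Say that $\tilde B$ *reads* the keys in $I_t$ at time $t$. Run it on noise. Let $d(s)$ be the last time after $s$ at which it reads $u_s$, with $d(s)=s$ if there is none. Key $s$ is *alive* at time $\tau$ if $s\le\tau<d(s)$, and its *age* is then $\tau-s$. Put $m=\lfloor M/b\rfloor+1$.

**LEMMA 5.2.** *With probability $1-o(1)$, at most $m$ keys are alive at every time.*

*Proof.* Fix $\tau$ and $m+1$ distinct times up to $\tau$. Condition on all examples and coins after $\tau$; these are independent of the $m+1$ keys. Each of the $2^M$ values of $\sigma_\tau$ now determines all later lists, whose union has size $2^{o(b)}$. So the keys can all be alive only if their tuple lies in a fixed set of size $2^{M+o(b)}$, as $m$ is bounded. This has probability at most $2^{M-(m+1)b+o(b)}\le2^{-b+o(b)}$. Take a union bound over the boundedly many choices of times. ∎

### 5.3 Some key must live long

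For usable $k$, let $w_k$ be the least power of two that is at least $256\varphi(2^k)$. Then $\varphi(2^{k+4})\le w_k<512\varphi(2^k)\le T$. An interval $W\subseteq[1,T]$ of length $w_k$ is *served* if some $u_s$ with $s\in W$ is read at a time $t\in W$ with $t\ge s+2^k$.

**LEMMA 5.3.** *Under noise, $W$ is served with probability at least $1-2\delta-o(1)$.*

*Proof.* We compare three runs of $\tilde B$, all with noise before $W$:

- In $\mathbf N$ the noise continues.
- In $\mathbf N_i$ it continues except that $y_t=x_{t,i}$ in $W$.
- In $\mathbf C_i$ the examples in $W$ follow a concept of level $k$ with index $i$, with $U$ and the polynomials chosen uniformly and independently.

Let $E_i$ be the event that the classifier at the end of $W$, restricted to blank examples, does not favour $i$. Let $V$ be the event that $W$ is not served.

*The run $\mathbf C_i$.* Half of the examples are blank, so on $E_i$ the error exceeds $1/8$. Also $10\sqrt{L/2^{k+4}}\le1/8$. By (1) and Lemma 5.1,
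$$\mathbf C_i(E_i)\le2\delta+o(1).$$

*From $\mathbf C_i$ to $\mathbf N_i$.* Extend $\mathbf N_i$ by drawing a uniform set $U$ of $Q$ keys that contains $\{u_s:s\in W\}$. In both runs these keys are distinct with probability $1-o(1)$. Given that they are, they have the same joint law with $U$ in both runs. We can therefore couple the runs so that, with probability $1-o(1)$, they share the history before $W$, the set $U$ and all $\xi_t$, and the points $\alpha_t$ are distinct.

The algorithm $\tilde B$ sees only the table entries it reads. In $\mathbf N_i$ these are independent and uniform. The same is true in $\mathbf C_i$ until some key of $U$ is read more than $2^k$ times in $W$, because the values of $f_u$ at $2^k$ distinct nonzero points are independent and uniform. We couple the runs to agree until then.

In $\mathbf N_i$, the key $u_s$ is independent of the lists before time $s$. The other members of $U$ are independent of the run, given the keys of $W$. Since lists have size $2^{o(b)}$, with probability $1-o(1)$ no $u_s$ is read before time $s$ and no other member of $U$ is read at all. In that case a key of $U$ that is read more than $2^k$ times in $W$ serves $W$. Hence
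$$\mathbf N_i(E_i\cap V)\le\mathbf C_i(E_i)+o(1).$$

*From $\mathbf N_i$ to $\mathbf N$.* Condition on all keys $u_1,\dots,u_T$. Add one bit to the state, recording whether $W$ has been served so far. The result is a machine with $M+1$ bits and inputs $v_{t,i}=x_{t,i}\oplus y_t$, whose coins include the rest of each example. By Lemma 4.1 and concavity, the distance between $\mathbf N$ and $\mathbf N_i$ for this machine, averaged over $i$, is at most $4(T(M+1)/q)^{1/3}=o(1)$.

Finally, $E_i$ fails for at most four indices in any run. So
$$\mathbf N(V)\le\frac4q+\frac1q\sum_i\mathbf N(E_i\cap V)\le2\delta+o(1).\qquad∎$$

Fix $b$ large, and redefine $d(s)=s$ for all $s$ on the exceptional event of Lemma 5.2. We obtain random lifetimes with two properties.

**(a)** At most $m$ keys are ever alive at once.

**(b)** For each usable $k$ and each interval $W\subseteq[1,T]$ of length $w_k$, with probability at least $1-3\delta$ there is an $s$ with $s,\,s+2^k\in W$ and $d(s)\ge s+2^k$.

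This is a schedule of alternates, although $B$ need not have been built from one.

### 5.4 No schedule does better

**LEMMA 5.4.** *Properties (a) and (b) imply $F\le17\cdot2^{12}m+18$.*

*Proof.* If $3\delta(1+\theta)^m>1/2$, then $(1+\theta)^m>\delta^{-1/2}$ and $F<2m$. So assume $3\delta(1+\theta)^m\le1/2$.

For usable $k$, consider the dyadic interval of length $2^{k-2}$ that contains $\tau$. Let $X_k(\tau)=1$ if some key is alive throughout this interval with age in $[2^{k-1},2^k)$, and $X_k(\tau)=0$ otherwise. Different levels need different keys, so (a) gives $\sum_kX_k(\tau)\le m$. When the event in (b) occurs, $X_k=1$ at no fewer than $2^{k-2}$ times of $W$.

At most nine levels at each end are unusable. Discard the at most 18 blocks that contain them, and split the others into 17 classes by their index modulo 17. If $k$ is in block $j$ and $k'\ge k_{j+17}$, then
$$2^{k'}\ge2^{15}\cdot2^{k_{j+2}}>2^{11}\varphi(2^{k_{j+1}})\ge2^{11}\varphi(2^k).$$
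Thus $w_k\le2^{k'-2}$, and $X_{k'}$ is constant on dyadic intervals of length $w_k$.

Fix a class. Let $\tau$ be an independent uniform time in $[1,2^{\lfloor\log T\rfloor}]$. For $j$ in the class put
$$\Psi_j=\prod_{j'\ge j\text{ in the class}}\Big(1+\theta\sum_{k\text{ in block }j'}X_k(\tau)\Big),$$
with an empty product equal to 1. Then $1\le\Psi_j\le(1+\theta)^m$.

Let $k$ be in block $j$, and write $\Psi=\Psi_{j+17}$. It is constant on each dyadic interval of length $w_k$. Applying (b) to each of these intervals,
$$\mathbb E[\Psi X_k(\tau)]\ge\frac{2^{k-2}}{w_k}\big(\mathbb E\Psi-3\delta(1+\theta)^m\big)\ge2^{-12}\rho_k\,\mathbb E\Psi .$$
Summing over the block gives
$$\mathbb E\Psi_j\ge(1+2^{-12}\theta p_j)\,\mathbb E\Psi_{j+17}\ge(1+\theta p_j)^{2^{-12}}\,\mathbb E\Psi_{j+17}.$$

By induction, the product of $1+\theta p_j$ over the class is at most $(1+\theta)^{2^{12}m}$. Each discarded block contributes a factor of at most $1+\theta$. Multiply over all blocks and compare with (2). ∎

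Since $m\le(1+o(1))M/S+1$, Theorem 5.1 follows, and with it Theorem 2.1.

## 6 Time and Memory

**COROLLARY 6.1.** *Let $\varphi$ be regular and $\delta\le1/36$.*

1. *For fixed $\delta$,*
$$\mathrm{Ov}=\Theta\Big(1+\sum_{n\ge L,\ \varphi(n)\le T}\frac1{\varphi(n)}\Big).$$
2. *For $\delta\le1/T$, $\ \mathrm{Ov}=\Theta(1+J)$.*
3. *For $\varphi(n)=cn$ with $16\le c\le T^{1/3}$ and $\delta\ge1/T$,*
$$\mathrm{Ov}=\Theta\Big(1+\frac{\ln(1/\delta)}{\ln\big(1+c\ln(1/\delta)/\ln T\big)}\Big).$$

*Proof.* From $p\ln(1+\theta)\le\ln(1+\theta p)\le\theta p$ and (2),
$$\lambda\le F\le\frac\Lambda{\ln(1+\Lambda/\lambda)}\le\lambda+\Lambda. \tag{3}$$
Part 1 follows by grouping its sum into dyadic ranges. Starting the sum at $\log T$ instead of $L$ changes it by $O(1)$.

For part 2, we have $1/p_j\le16\cdot2^{k_{j+1}-k_j}$ for $j<J$, and $1/p_J\le T$. So $\prod_jp_j\ge T^{-6}$. Since $p_j(1+\theta)\le1+\theta p_j$, equation (2) gives $J\ln(1+\theta)\le\Lambda+6\ln T\le7\Lambda$. Hence $J/7\le F\le J$.

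For part 3 we may take $T$ large. There are $K=\Theta(\log T)$ levels and $\lambda=K/c$, so (3) gives the upper bound. A full block has $r=\Theta(\log c)$ levels, with $r\le K$, and there are at least $K/(2r)$ full blocks. Put $y=\Lambda/K=O(1)$. Then (2) gives
$$\theta\le(c/r)(e^{2ry}-1)\le2cy\,e^{2ry}.$$
By concavity, $\ln(1+cy)\ge\min\{y,1\}\ln(1+c)=\Omega(ry)$. So $\ln(1+\theta)=O(\ln(1+cy))$, which is the lower bound. ∎

Parts 1 and 2 give the table of Section 1. Part 3 passes from $1+(\log T)/c$ at fixed $\delta$ to $(\log T)/\log c$ at $\delta=1/T$.

Running time behaves better than memory. At each step the expected number of occupied slots is at most $16\lambda$, however many slots are provided. If $\sum1/\varphi(n)$ converges, the algorithm updates or evaluates $O(1)$ models per example in expectation, even for $\delta=1/T$.

## 7 Related Work

The architecture of Section 3, a current model challenged by alternates, comes from CVFDT [3] and from [1], both built on VFDT [2]. Paired learners [12] and DriftSurf [13] also keep a constant number of models. DriftSurf has recovery guarantees for its own base learner. We know of no earlier guarantee of this kind for every learner and every time scale.

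Hazan and Seshadhri [4] introduced pools of $O(\log T)$ restarted copies for adaptive regret, and Daniely, Gonen and Shalev-Shwartz [6] made them strongly adaptive. György, Linder and Lugosi [5] and Lu and Hazan [7] trade the size of the pool against regret. The limitation proved in [7] concerns that method of analysis, not all algorithms. These papers treat adversarial losses, so their guarantees and ours are not directly comparable. Their deterministic spacing of lifetimes is the idea behind the upper bound in part 2 of Corollary 6.1. Closest to our criterion are Baby et al. [8], who control the error of a black-box learner at each time with $O(\log T)$ instances.

Random multi-scale scheduling of a base learner is central to MASTER, by Wei and Luo [9], which bounds total dynamic regret. Sharing one machine among all time scales at a logarithmic slowdown goes back to Luby, Sinclair and Zuckerman [10]. Sums of reciprocal deadlines are the basic load measure in windows scheduling [11].

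Section 4 builds on information-theoretic bounds for finding one good coordinate with little memory [14, 16, 17] and on Hellinger subadditivity [15]. Lemma 5.1 is a variant of presampling for random oracles [18]. Lemma 5.2 follows the compression arguments that reduce memory bounds to pebbling [19]. What we add to these tools is the reduction from adaptive learning to scheduling, and the solution (2) of the scheduling problem.

## 8 Conclusions and Future Work

We have determined, up to constant factors, the worst-case memory cost of making a learner recover from concept drift. It is attained by starting alternates at times that ignore the data. At fixed confidence, a constant-factor delay requires logarithmic overhead, and a slightly more than logarithmic delay requires only one alternate.

The lower bounds concern worst-case learners. They do not exclude cheaper methods for a particular one such as VFDT, and so do not contradict the footnote in [1]. The learners of Section 5 have memory that is large in terms of $T$ and $\delta$, and their examples are exponentially larger still. It would be good to obtain the dependence on $\delta$ from a problem as natural as that of Section 4.

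Our guarantee allows any drift before the stable period but none inside it, and gradual drift there remains to be treated. We have not optimized constants or run experiments.
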